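# Infinite attention is a broadcast: an exponential separation between absolute and rotary positional encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide transformers with infinitely many heads are described by two kernels, the NNGP and the NTK. We determine how these kernels move information between tokens. With absolute positional encodings and no mask, both kernels are, at every depth, power series in the input similarity of the two output tokens, with coefficients shared by the whole sequence. As a result they have no locality and cannot approximate the convolutional kernel. They need $\Omega(T/\log^2T)$ labelled sequences of length $T$ to learn to copy the previous token, for any encoding and regulariser of polynomial precision, even when the architecture is tuned to this one task. The bound is tight up to logarithms. We then show that standard rotary encodings remove the obstruction: at any fixed depth, both kernels learn every centred pairwise convolution from any $n\gg\log^3T$ sequences. Finally, a single Bayesian head with an absolute encoding learns to copy from any $n\gg\log T$ sequences, so the infinite-head limit itself can cost an exponential factor.

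## 1. Introduction

Infinite width limits turn an architecture into a neural network Gaussian process (NNGP) and a neural tangent kernel (NTK; Jacot et al., 2018). For convolutional networks, the limit keeps the architecture's inductive bias. Hron et al. (2020) derived both kernels for attention with the usual $d^{-1/2}$ scaling and infinitely many heads. We ask how much of attention survives in their limit.

Their paper points in two directions. Following Cordonnier et al. (2020), it shows that *some* distribution of attention logits reproduces the convolutional kernel (Proposition 4), which is its argument for preferring $d^{-1/2}$ to $d^{-1}$ scaling. It also observes that with softmax replaced by the identity, the layer acts as

$$\kappa_{ab}(x,x')=\tilde\kappa_{ab}(x,x')\,\|\tilde\kappa(x,x')\|_F^2 ,$$

which only multiplies the input kernel by a number independent of the positions $a,b$. The authors ask whether the performance of finite attention carries over to such a limit. One could hope that softmax, depth or a well designed positional encoding restores the interaction between tokens.

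We prove that none of these does. Every such kernel has a *broadcast* form, in which a token sees its own embedding and a summary of the sequence common to all tokens (Theorem 2). A predictor fitted to $n$ sequences has a summary of only $O(n\log^2T)$ numbers, which gives a nearly tight sample complexity lower bound (Theorem 4). We then show that rotary encodings (Su et al., 2024), with their usual frequencies and no tuning, lower the sample complexity exponentially (Theorem 7).

**Table 1. Labelled sequences of length $T$ needed to learn to copy the previous token.**

| Heads | Encoding | Depth | Sequences | Result |
|---|---|---|---|---|
| $\infty$ | any absolute, polynomial precision | any | $\Omega(T/\log^2T)$ necessary | Corollary 5 |
| $\infty$ | learned absolute | one | $O(T)$ sufficient | Proposition 6 |
| $\infty$ | standard rotary | any fixed | $n\gg\log^3T$ sufficient | Theorem 7 |
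| one (Bayesian) | sinusoidal absolute | one | $n\gg\log T$ sufficient | Proposition 8 |

The closest earlier work is by Lavie et al. (2024). For i.i.d. positional encodings, they use permutation symmetry to bound the kernel's eigenvalues. Within the equivalent kernel approximation, this gives learnability bounds polynomial in $T$. Structured encodings break that symmetry, and are introduced for exactly that purpose. Dimension bounds for general kernels (e.g., Kamath et al., 2020) do not cover them either, because they concern a large family of targets. Our bound is for a single target known to the designer.

Other studies treat random feature attention (Fu et al., 2023), generalisation to unseen symbols (Boix-Adserà et al., 2024), the cost of evaluating the kernels (Davidovich & Ringel, 2026), and the finite-head limit (Sakai et al., 2025). Rotary heads are known to be able to represent fixed offsets (Barbero et al., 2025; Jerad et al., 2026). Theorem 7 instead concerns learning under the standard random initialisation. Together with Theorem 4, it is an analogue for positional encodings of the separation between convolutional and fully connected networks (Li et al., 2021).

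## 2. Definitions and notation

**Inputs:** A sequence $x$ consists of $T$ tokens from a vocabulary of size $N$. A network outputs one real number per position, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^T$.

**Embeddings:** An embedding assigns a *unit* vector $e(v,a)$ to token $v$ at position $a$. Its kernel is $\rho_{ab}(x,x')=\langle e(x_a,a),e(x'_b,b)\rangle$. A network may use $p$ embeddings, at any of its layers, and we write $\rho=(\rho^1,\dots,\rho^p)$. They have *resolution* $\delta\in(0,\frac12]$ if all their inner products lie in $[-1+\delta,1-\delta]\cup\{\pm1\}$.

The *standard inputs* are three embeddings: one-hot tokens, one-hot positions (the limit of i.i.d. learned encodings), and one positional encoding with an arbitrary correlation matrix $R$. The last covers sinusoidal encodings and the structured encodings of Hron et al.

**NNGP/NTK:** Each layer is described by a pair $(\kappa,\Theta)$ of kernels $\kappa_{ab}(x,x')$ and $\Theta_{ab}(x,x')$. Inputs and biases are pairs of non-negative combinations of $1,\rho^1,\dots,\rho^p$. New pairs are formed as follows.

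- A dense layer maps $(\kappa,\Theta)$ to $\sigma^2(\kappa,\kappa+\Theta)$.
- Skip connections, biases and added or appended encodings form non-negative combinations of pairs.
- Layer normalisation divides both kernels by $[\kappa_{aa}(x,x)\kappa_{bb}(x',x')]^{1/2}$, assumed non-zero.
- A nonlinearity returns the second moment kernels of $\phi(U)$ and $\phi'(U)\dot U$. Here $U,\dot U$ are independent centred Gaussian fields with covariances $\kappa,\Theta$.

**Attention:** Given pairs for the queries, keys and values, let $G,\dot G,V,\dot V$ be independent centred Gaussian fields. The last two have covariances $\kappa^V,\Theta^V$, and

$$
\begin{aligned}
\mathbb E\,G_{ai}(x)G_{bj}(x')&=\kappa^Q_{ab}\kappa^K_{ij}\;r\big((i-a)-(j-b)\big),\\
\mathbb E\,\dot G_{ai}(x)\dot G_{bj}(x')&=(\Theta^Q_{ab}\kappa^K_{ij}+\kappa^Q_{ab}\Theta^K_{ij})\;r\big((i-a)-(j-b)\big).
\end{aligned}\tag{1}
$$

Let $\zeta\colon\mathbb R^T\to\mathbb R^T$ be the attention nonlinearity, and $G_a$ the $a$th row of $G$. The layer returns the second moment kernels of

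$$F_a=\sum_i\zeta_i(G_a)V_i,\qquad \dot F_a=\sum_i\zeta_i(G_a)\dot V_i+\sum_{i,j}\partial_j\zeta_i(G_a)\,\dot G_{aj}V_i. \tag{2}$$

We assume that $\phi$, $\zeta$ and their first derivatives are polynomially bounded.

With $r\equiv1$ and dense layers for the four projections, (2) gives the limits in Theorems 3 and 18 of Hron et al. (2020). An **absolute transformer kernel** is any $\kappa$ or $\Theta$ built in finitely many steps with $r\equiv1$. Rotary encodings correspond to another $r$ (Section 4.1). We take these recursions as the definition of the infinite-head models.

**Predictors:** For $\mathcal K\in\{\kappa,\Theta\}$ and training sequences $x^1,\dots,x^n$, the mean prediction has the form

$$\hat f_a(x)=\sum_{l=1}^n\sum_{b=1}^T\mathcal K_{ab}(x,x^l)\,\alpha_{lb}. \tag{3}$$

Ridge regression, which is the GP posterior mean with noise variance $\lambda$, minimises $\sum_l\|g(x^l)-y^l\|^2+\lambda\|g\|_{\mathcal K}^2$ over the reproducing kernel Hilbert space (RKHS). For labels in $[-1,1]$ it has $\|\alpha\|_1\le nT/\lambda$. Kernel gradient flow on half the squared error, run for time $t$, has $\|\alpha\|_1\le nTt$.

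**Tasks:** In a *local task*, tokens are i.i.d. uniform, $y_a(x)\in[-1,1]$ depends only on $x_{a-w},\dots,x_{a+w}$ (indices modulo $T$), and $\mathbb E[y_a\mid x_a]=0$. The last condition removes what can be predicted without attention. A local task is a *pairwise convolution* if

$$y_a(x)=\sum_{0<|s|\le w}h(x_a,x_{a+s},s),\qquad \sum_vh(u,v,s)=0. \tag{4}$$

*Copying* is the case $y_a=\chi(x_{a-1})$, for a non-zero $\chi$ of mean zero.

In *associative recall*, the first $T/2$ tokens are distinct keys, each carrying an independent uniform sign, and have label zero. The other tokens are the same keys without signs, in random order. Each is labelled with its key's sign.

## 3. Attention and broadcast behaviour

### 3.1. Form of the kernels at any depth

**Definition 1.** A kernel is a *broadcast kernel* if

$$\mathcal K_{ab}(x,x')=\sum_{k\in\mathbb N_0^p}C_k(x,x')\prod_{m=1}^p\rho^m_{ab}(x,x')^{k_m},$$

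where the $C_k$ are positive semidefinite kernels on whole sequences, independent of $a$ and $b$, with $\mathcal K(x):=\sum_kC_k(x,x)<\infty$.

Since embeddings are unit vectors, $\mathcal K(x)=\mathcal K_{aa}(x,x)$ for every $a$. In feature space, the representation of position $a$ is $\bigoplus_k e(x_a,a)^{\otimes k}\otimes\Psi_k(x)$, with the same $\Psi_k(x)$ at all positions.

**Theorem 2 (broadcast form).** *Every absolute transformer kernel is a broadcast kernel. This remains true if arbitrary positive semidefinite kernels are used for the keys and values of any layer.*

The reason is the product structure of (1). All rows of $G(x)$ have the same law, and two rows are coupled through a single correlation coefficient. In its dependence on the query, attention therefore behaves like a pointwise nonlinearity whose shape is set by the whole sequence.

### 3.2. Convolution cannot be recovered

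**Corollary 3 (no locality).** *Let $f\sim\mathcal{GP}(0,\mathcal K)$ for an absolute transformer kernel $\mathcal K$.*

**(I)** *If $x$ and $x'$ differ only at position $i$, then $\mathbb E(f_a(x)-f_a(x'))^2$ is the same for all $a\ne i$.*

**(II)** *Let $N\ge2$, and let $S$ be a set of $d_f$ offsets modulo $T$ that contains one non-zero offset and omits another. Then $\mathcal K$ is at uniform distance at least $1/(4d_f)$ from the convolutional kernel $d_f^{-1}\sum_{s\in S}\mathbf 1\{x_{a+s}=x'_{b+s}\}$.*

A token thus affects its neighbour exactly as much as it affects the most distant position, whatever the encoding. Proposition 4 of Hron et al. (2020) is correct as stated, but the logit distribution it constructs is out of reach of the Gaussian limit (1).

### 3.3. Sample complexity

The summary $(\Psi_k)$ is infinite dimensional, so Theorem 2 alone does not limit what can be represented. The limitation appears after fitting to data.

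**Theorem 4 (bottleneck).** *Let $\mathcal K$ be a broadcast kernel with resolution $\delta$. Let $\hat f$ be any function of the form (3) with $\max_x\mathcal K(x)\,\|\alpha\|_1\le\Lambda$, where $\Lambda\ge1$. Put $D=\prod_{m\le p}D_m$, where $D_m$ is the smaller of*

$$2\lceil\log_2(1/\delta)\rceil\,\lceil\log_3(3p\Lambda T)\rceil+2$$

*and the number of values taken by $\rho^m$.*

**(I)** *There are real functions $\Phi_t,\Psi_t$ such that, for all $x$ and $a$,*

$$\Big|\hat f_a(x)-\sum_{t=1}^{nD}\Phi_t(x_a,a)\,\Psi_t(x)\Big|\le\frac1T .$$

**(II)** *Let $X$ be a random test sequence with labels $y\in[-1,1]^T$. Suppose the positions split into $c$ classes such that, given the tokens in a class, the labels in that class are centred and uncorrelated. Then*

$$\mathbb E\big(\|y\|^2-\|\hat f(X)-y\|^2\big)_+\le c\,nD+2 .$$

The left side of (II) is the gain over predicting zero. Depth does not appear in the bound, and the training sequences and their labels may be chosen freely.

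**Corollary 5.** *Take any absolute transformer kernels on standard inputs, with architecture and encoding allowed to depend on $T$ and on the task. Fit them by ridge regression or gradient flow. Suppose $1/\delta$, $\max_x\mathcal K(x)$ and $1/\lambda$ (or $t$) are at most polynomial in $T$. If $n=o(T/\log^2T)$, then on every local task with fixed $w$, and on associative recall,*

$$T^{-1}\|\hat f(X)-y\|^2\ \ge\ T^{-1}\|y\|^2-o_P(1).$$

*If only the two one-hot embeddings are used, this holds for $n=o(T)$ and all coefficients $\alpha$.*

Order $T$ is also what one pays for fitting a separate linear model at every position, and an attention layer can do that.

**Proposition 6 (tightness).** *There is a one-layer absolute transformer kernel on the one-hot embeddings for which ridge regression on copying gives $\mathbb E\,T^{-1}\|\hat f(X)-y\|^2\le4NT/(n+1)$.*

## 4. Beyond absolute encodings and infinitely many heads

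### 4.1. Rotary encodings

A rotary head has logits $d^{-1/2}\langle Q_a,O_{i-a}K_i\rangle$. Here $O_s$ rotates the $j$th coordinate plane by the angle $sB^{-2j/d}$, for a fixed base $B>1$.

For Gaussian queries and keys, the $d/2$ planes contribute independent terms. Their total covariance at offsets $s,s'$ is $\kappa^Q\kappa^K\cdot\frac2d\sum_j\cos((s-s')B^{-2j/d})$. The same calculation applies to the derivative of the logits along independent Gaussian directions $\dot Q,\dot K$. As $d\to\infty$, the central limit theorem gives (1) with

$$r(s)=\int_0^1\cos(sB^{-t})\,dt=\int_{-\pi}^{\pi}e^{\mathrm is\theta}\mu(\theta)\,d\theta,\qquad \mu(\theta)=\frac{\mathbf 1\{1/B\le|\theta|\le1\}}{2|\theta|\log B}. \tag{5}$$

This factor couples the query position to the key position. For intuition, take constant queries and keys, $\zeta$ the identity, and $r(s)=\mathbf 1\{s=0\}$. Then (2) gives $\kappa_{ab}=\sum_s\kappa^V_{a+s,b+s}$, a convolution whose filter covers the whole sequence.

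In an ordinary network, the convolutional component carries only a fraction of order $1/T$ of the variance. It is mixed with the effects of softmax, the sequence boundary and all later layers. The next theorem shows that it can still be learned efficiently.

A **rotary transformer** consists of a dense embedding of one-hot tokens, $L\ge1$ blocks

$$z\leftarrow z+\mathrm{Attn}(\mathrm{LN}(z)),\qquad z\leftarrow z+\mathrm{Dense}(\phi(\mathrm{Dense}(\mathrm{LN}(z)))),$$

and a dense readout. Attention uses softmax and (5). Weight variances are positive and there are no biases. The activation is $C^3$ with polynomially bounded derivatives, as are GELU, SiLU and tanh.

**Theorem 7 (rotary transformers learn convolutions).** *Fix a rotary transformer, a vocabulary and a pairwise convolution (4). Let $\hat f$ be ridge regression with either its NNGP or its NTK, on $n\le T$ i.i.d. labelled sequences, with $\lambda=\log^3T/T$. If $T\to\infty$ and $n/\log^3T\to\infty$, then for an independent test sequence $X$,*

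$$T^{-1}\|\hat f(X)-y(X)\|^2\to0\quad\text{in probability.}$$

Corollary 5 applies to the same tasks and the same $\lambda$. One rotary block therefore learns from polylogarithmically many sequences what absolute encodings cannot learn from $o(T/\log^2T)$ at any depth.

### 4.2. A single head

Absolute encodings are not at fault on their own. Let $e_a=(\cos\frac{2\pi a}T,\sin\frac{2\pi a}T)$. Consider one infinitely wide head whose queries and keys read $e_a$, and whose values read the token. Its prior is $F$ in (2), which can be written as

$$f_a(x)=\sum_i\operatorname{softmax}_i\big(\beta\langle e_a,We_\cdot\rangle\big)\,V(x_i), \tag{6}$$

with $W\in\mathbb R^{2\times2}$ and $V\in\mathbb R^N$ standard Gaussian. The normalised sum of many such heads converges to the GP with the same covariance.

**Proposition 8.** *Consider copying with a fixed vocabulary, $\beta=T^3$, and the likelihood $\exp(-\sum_l\|f(x^l)-y^l\|^2)$. Let $f$ be a draw from the posterior.*

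**(I)** *With one head and $n/\log T\to\infty$, we have $\|f(X)-y\|^2\to0$ in probability.*

**(II)** *With infinitely many heads and $n=o(T/\log^2T)$, we have $\|f(X)-y\|^2\ge\|y\|^2-o(T)$ with probability at least $\frac12-o(1)$.*

Rubin et al. (2025) predict advantages of head specialisation by scaling arguments. Here the advantage is exponential, between two priors with identical covariance.

## 5. Conclusion

With absolute encodings, infinitely many heads reduce attention to a broadcast. On local tasks, no depth or encoding of polynomial precision then improves on position-wise linear regression by more than logarithmic factors. Rotary encodings keep weight sharing in the limit and give an exponential gain.

The lower bound is for per-token outputs, normalised embeddings and independent query and key weights. It does not cover causal masks, additive relative biases, convolutions on the query path, or tied weights under $d^{-1}$ scaling. The upper bound is for noiseless pairwise tasks, and we have not optimised its power of $\log T$. Neither bound addresses feature learning.

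## References

Barbero, F., Vitvitskyi, A., Perivolaropoulos, C., Pascanu, R., Veličković, P. Round and round we go! What makes rotary positional encodings useful? *ICLR*, 2025.

Boix-Adserà, E., Saremi, O., Abbe, E., Bengio, S., Littwin, E., Susskind, J. When can transformers reason with abstract symbols? *ICLR*, 2024.

Cordonnier, J.-B., Loukas, A., Jaggi, M. On the relationship between self-attention and convolutional layers. *ICLR*, 2020.

Daniely, A., Frostig, R., Singer, Y. Toward deeper understanding of neural networks. *NeurIPS*, 2016.

Davidovich, O., Ringel, Z. Algorithmic task capture, computational complexity, and inductive bias of infinite transformers. arXiv:2603.11161, 2026.

Fu, H., Guo, T., Bai, Y., Mei, S. What can a single attention layer learn? *NeurIPS*, 2023.

Hron, J., Bahri, Y., Sohl-Dickstein, J., Novak, R. Infinite attention: NNGP and NTK for deep attention networks. *ICML*, 2020.

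Jacot, A., Gabriel, F., Hongler, C. Neural tangent kernel. *NeurIPS*, 2018.

Jerad, S., Svete, A., Li, J., Cotterell, R. Disentangling the expressivity of RoPE. arXiv:2608.11909, 2026.

Kamath, P., Montasser, O., Srebro, N. Approximate is good enough. *COLT*, 2020.

Lavie, I., Gur-Ari, G., Ringel, Z. Towards understanding inductive bias in transformers: a view from infinity. *ICML*, 2024.

Li, Z., Zhang, Y., Arora, S. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.

Pisier, G. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.

Rokhlin, V. A fast algorithm for the discrete Laplace transformation. *Journal of Complexity*, 1988.

Rubin, N., Davidovich, O., Ringel, Z. Mitigating the curse of detail. arXiv:2512.04165, 2025.

Sakai, M., Karakida, R., Imaizumi, M. Infinite-width limit of a single attention layer. *NeurIPS*, 2025.

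Su, J., et al. RoFormer: enhanced transformer with rotary position embedding. *Neurocomputing*, 2024.

Tropp, J. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

Zhang, T. Leave-one-out bounds for kernel methods. *Neural Computation*, 2003.

Zhang, T. From $\varepsilon$-entropy to KL-entropy. *Annals of Statistics*, 2006.

## A. Proofs

**Proof technique:** Theorem 2 extends the dual activation expansion of Daniely et al. (2016) to whole rows of logits. Theorem 4 uses piecewise polynomial approximation on dyadic intervals, as in Rokhlin (1988). Theorem 7 propagates a long-sequence expansion through the layers and combines it with a leave-one-out argument in the spirit of Zhang (2003). Auxiliary results are in Section A.5.

### A.1. Broadcast form

By the Schur product theorem, broadcast kernels are closed under products and under multiplication by positive semidefinite kernels on sequences. They are also closed under non-negative combinations, and under countable sums $\sum_j\mathcal K_j$ with $\sum_j\mathcal K_j(x)<\infty$. All rearrangements are justified by the Cauchy–Schwarz bound

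$$\sum_k|C_k(x,x')|\le\sqrt{\mathcal K(x)\mathcal K(x')}. \tag{7}$$

**Lemma 9.** *Let $A$ be a broadcast kernel and $S_{ij}(x,x')$ any positive semidefinite kernel, with $i,j$ in a finite set. Let $G$ be centred Gaussian with $\mathbb E\,G_{ai}(x)G_{bj}(x')=A_{ab}(x,x')S_{ij}(x,x')$. Let $\psi_x$ be measurable, polynomially bounded maps into a common Hilbert space. Then $\mathbb E\langle\psi_x(G_a(x)),\psi_{x'}(G_b(x'))\rangle$ is a broadcast kernel.*

*Proof.* There are finitely many sequences, so $S(x,x')=M_xM_{x'}^\top$ for some matrices $M_x$. Put $\hat A_{ab}=A_{ab}/\sqrt{A(x)A(x')}$, with $\hat A_{ab}=0$ when the denominator vanishes. This is a broadcast kernel with $\hat A(x)\le1$.

The pair $(G_a(x),G_b(x'))$ has the law of $(\sqrt{A(x)}M_xZ,\sqrt{A(x')}M_{x'}Z')$, where $Z,Z'$ are jointly Gaussian, each standard, with $\mathbb E\,ZZ'^\top=\hat A_{ab}I$.

Let $\hat\psi_x(\nu)$ be the coefficients of $z\mapsto\psi_x(\sqrt{A(x)}M_xz)$ in the orthonormal Hermite basis. They do not depend on $a$. Since $\mathbb E\,H_\nu(Z)H_{\nu'}(Z')=\mathbf 1\{\nu=\nu'\}\hat A_{ab}^{|\nu|}$, the kernel equals

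$$\sum_{j\ge0}\hat A_{ab}(x,x')^j\sum_{|\nu|=j}\langle\hat\psi_x(\nu),\hat\psi_{x'}(\nu)\rangle .$$

Each inner sum is a positive semidefinite kernel on sequences. Their diagonals are summable by Parseval's identity, so the closure properties apply. ∎

*Proof of Theorem 2.* We show by induction that both members of each pair are broadcast kernels. Inputs, dense layers and combinations are immediate. Layer normalisation multiplies by $[\kappa(x)\kappa(x')]^{-1/2}$, a positive semidefinite kernel on sequences. For a nonlinearity, apply Lemma 9 with $S=1$ to $\phi$ and to $\phi'$, and multiply the second kernel by $\Theta$.

For attention, let $v_i(x),\dot v_i(x),k_i(x),\dot k_i(x)$ be feature vectors of $\kappa^V,\Theta^V,\kappa^K,\Theta^K$. Write $[\psi]$ for the kernel of Lemma 9 with $A=\kappa^Q$ and $S=\kappa^K$. Integrating out $V,\dot V,\dot G$ in (2) gives $\kappa=[\sum_i\zeta_iv_i]$ and

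$$\Theta=\Big[\sum_i\zeta_i\dot v_i\Big]+\Theta^Q\Big[\sum_{i,j}\partial_j\zeta_i\;v_i\otimes k_j\Big]+\kappa^Q\Big[\sum_{i,j}\partial_j\zeta_i\;v_i\otimes\dot k_j\Big].$$

Both are broadcast kernels. The induction hypothesis was used only for the queries. ∎

*Proof of Corollary 3.* For $a\neq i$ we have $\rho_{aa}(x,x')=(1,\dots,1)$. The quantity in (I) is therefore $\mathcal K(x)+\mathcal K(x')-2\sum_kC_k(x,x')$, which does not involve $a$.

For the convolutional kernel, the same quantity is $2/d_f$ when $i-a\in S$ and zero otherwise. Changing a kernel uniformly by $\eta$ changes this quantity by at most $4\eta$. Hence $2/d_f\le8\eta$. ∎

### A.2. Sample complexity with absolute encodings

*Proof of Theorem 4.* **(I)** Put $\varepsilon=1/(\Lambda T)$, $J=\lceil\log_2(1/\delta)\rceil$ and $M=\lceil\log_3(3p/\varepsilon)\rceil$.

The intervals $[1-2^{-j},1-2^{-j-1}]$, $0\le j<J$, cover $[0,1-\delta]$. The complex disc with the same centre as such an interval, and radius three times its half-length, lies in the closed unit disc. There $|z^k|\le1$. By Cauchy's estimates, the Taylor polynomial of $z^k$ of degree $M-1$ has error at most

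$$\sum_{j\ge M}3^{-j}\le\frac{\varepsilon}{2p}$$

on the interval, for *every* $k$.

Treat the negative intervals in the same way and add the points $\pm1$. We obtain a space of piecewise polynomials, of dimension at most $2JM+2$, that approximates all powers of $\rho^m$ within $\varepsilon/(2p)$. Alternatively, the indicators of the values of $\rho^m$ span all its powers exactly.

Taking products over $m$ gives functions $u_1,\dots,u_D$ whose span approximates every monomial in $\rho$ within $(1+\varepsilon/(2p))^p-1\le\varepsilon$. By (7), there are numbers $c_j(x,x')$, independent of $a,b$, with

$$\Big|\mathcal K_{ab}(x,x')-\sum_{j\le D}c_j(x,x')\,u_j(\rho_{ab}(x,x'))\Big|\le\varepsilon\max_x\mathcal K(x).$$

Set $\Psi_{lj}(x)=c_j(x,x^l)$ and $\Phi_{lj}(x_a,a)=\sum_b\alpha_{lb}u_j(\rho_{ab}(x,x^l))$. The latter depends on $x$ only through $x_a$. The total error is at most $\varepsilon\Lambda=1/T$.

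**(II)** Let $g$ be the approximant from (I), so that $\|\hat f(x)-g(x)\|\le T^{-1/2}$. For a class $I$, the vector $g_I(X)$ lies in the span of the $nD$ vectors $(\Phi_t(X_a,a))_{a\in I}$. The orthogonal projection $P_I$ onto this span is determined by $X_I$.

Given $X_I$, the second moment matrix of $y_I$ is at most the identity. Thus $\Delta=\sum_I\|P_Iy_I\|^2$ satisfies $\mathbb E\Delta\le cnD$, and $\|g(X)-y\|^2\ge\|y\|^2-\Delta\ge0$. Since $\|y\|\le\sqrt T$,

$$\|\hat f(X)-y\|^2\ge\Big(\sqrt{\|y\|^2-\Delta}-T^{-1/2}\Big)_+^2\ge\|y\|^2-\Delta-2. \qquad∎$$

*Proof of Corollary 5.* For a local task, greedy colouring gives at most $4w+1$ classes within which the windows are disjoint. Given the tokens in a class, its labels are independent and centred. For recall, take the two halves of the sequence as classes.

Each one-hot embedding has $D_m\le2$, and $\Lambda$ is polynomial in $T$. Hence $D=O(\log^2T)$. Without $R$, we have $D\le4$ for every $\Lambda$. Apply Theorem 4(II) conditionally on the training data, then Markov's inequality. ∎

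*Proof of Proposition 6.* Let $\zeta$ be the identity, with one-hot positions as queries and keys and one-hot tokens as values. Then $\kappa_{ab}=\mathbf 1\{a=b\}\sum_i\mathbf 1\{x_i=x'_i\}$.

The RKHS consists of functions $g_a(x)=\sum_it_a(x_i,i)$, with squared norm the least possible $\sum t^2$. Hence $\|g(x)\|^2\le T\|g\|_\kappa^2$ and $\|y\|_\kappa^2\le NT$. Lemma 14 with $\lambda=T$ and $\Gamma=1$ bounds the sum of the $n+1$ squared leave-one-out errors by $4NT^2$. These errors are identically distributed. ∎

### A.3. Rotary transformers

**Notation:** Throughout, $T$ is large, and constants do not depend on $T,n,x$ or $a$. Let $\tau=\sqrt{\log T/T}$. Let $\pi_v$ be the frequency of token $v$ in $x$, and let $\#_{uv}(s)$ count the $i$ with $i,i+s\in[T]$, $x_i=u$ and $x_{i+s}=v$.

Call $x$ *typical* if, for all $u,v,s,\theta$,

$$\Big|\sum_j\big(\mathbf 1\{x_j=v\}-\tfrac1N\big)e^{\mathrm ij\theta}\Big|\le C_0T\tau,\qquad|\#_{uv}(s)-\mathbb E\#_{uv}(s)|\le C_0T\tau. \tag{8}$$

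For large $C_0$ this fails with probability at most $T^{-10}$. The first bound follows from Hoeffding's inequality on a grid of mesh $T^{-2}$, and the second from McDiarmid's inequality. Taking $\theta=0$ gives $\pi_v=1/N+O(\tau)$.

For vectors, $O(\cdot)$ refers to the Hilbert norm. For random variables built from the Gaussian fields, it refers to every $L^m$ norm with $m<\infty$, and the constant may depend on $m$. A sequence $(\xi_s)$ is *Bessel* if $\sum_sc_s\xi_s=O(\|c\|_2)$ uniformly over real coefficients $c$.

A family $z_a(x)$ is *regular* if, for typical $x$,

$$z_a(x)=z^0(x_a)+\sum_v\big(\pi_v-\tfrac1N\big)z^1(x_a,v)+\frac1T\sum_iz^2(x_a,x_i,i-a)+O(\tau^2), \tag{9}$$

where $z^0,z^1=O(1)$ and each $z^2(u,v,\cdot)$ is Bessel. These coefficients may depend on $T$, but not on $x$ or $a$.

Regular families satisfy $z_a-z^0(x_a)=O(\tau)$. Regularity is preserved by sums, by direct sums, and by uniformly bounded linear maps that may depend on $x_a$. Products of regular random variables are regular, by Hölder's inequality and

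$$zz'=z^0z'^0+z^0(z'-z'^0)+z'^0(z-z^0)+O(\tau^2).$$

The theorem follows from three lemmas, each stated for both output kernels $\mathcal K\in\{\kappa,\Theta\}$.

**Lemma 10 (expansion).** *$\mathcal K_{ab}(x,x')=\langle z_a(x),z_b(x')\rangle$ for a regular family $z$.*

**Lemma 11 (stability).** *With probability tending to one, i.i.d. sequences $x^1,\dots,x^{n+1}$ are all typical and satisfy the hypothesis of Lemma 14 with a constant $\Gamma$.*

**Lemma 12 (approximation).** *For each $\varepsilon>0$ there is $g^*$ with $\|g^*\|_{\mathcal K}\le C_\varepsilon T$ and $\mathbb E[\|g^*(X)-y(X)\|^2;X\text{ typical}]\le(\varepsilon+o(1))T$.*

*Proof of Theorem 7.* Take $X=x^{n+1}$. The event $\mathcal E$ of Lemma 11 is symmetric in the $n+1$ sequences. Exchangeability and Lemmas 12 and 14 give

$$\mathbb E\big[T^{-1}\|\hat f(X)-y(X)\|^2;\mathcal E\big]\le(1+\Gamma)^2\Big(\varepsilon+o(1)+\frac{C_\varepsilon^2\lambda T}{n+1}\Big).$$

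Here $\lambda T=\log^3T=o(n)$, and $\Gamma$ does not depend on $\varepsilon$. Let $T\to\infty$ and then $\varepsilon\to0$. ∎

#### A.3.1. Expansion through the layers

Choose unit vectors $o(s)$ with $\langle o(s),o(s')\rangle=r(s-s')$. By (5) and Parseval's identity, any vectors $b_s$ satisfy

$$\Big\|\sum_sb_s\otimes o(s)\Big\|^2\le2\pi\|\mu\|_\infty\sum_s\|b_s\|^2. \tag{10}$$

Let $W$ be an isonormal process, that is, a linear centred Gaussian process with $\mathbb E\,W(b)W(b')=\langle b,b'\rangle$. Write $\mathbb E_W$ for expectation over $W$ alone.

**Lemma 13.** *Let $Y_s$ be a smooth function of a bounded number of variables $W(b_s^j\otimes o(s))$, with $b^j_s=O(1)$, and of randomness independent of $W$. Suppose $Y_s$ and its partial derivatives $\partial_jY_s$ in those variables are uniformly $O(1)$. Then $(Y_s-\mathbb E_WY_s)_s$ is Bessel.*

*Proof.* The gradient of $\sum_sc_sY_s$ with respect to $W$ is $\sum_j\sum_sc_s\,\partial_jY_s\;b^j_s\otimes o(s)$. By (10), its squared norm is at most $C\sum_{j,s}c_s^2(\partial_jY_s)^2$. This is $O(\|c\|_2^2)$ by Minkowski's inequality. Apply Lemma 15 conditionally on the other randomness. ∎

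*Proof of Lemma 10.* Represent each pair $(\kappa,\Theta)$ by a joint feature $z_a=(z_a^\kappa,z_a^\Theta)$. We show by induction that it can be chosen regular.

*Token-wise layers.* The embedding depends only on $x_a$. Dense layers are bounded linear maps of features, and skip connections are direct sums.

Layer normalisation is the map $z\mapsto z/\|z^\kappa\|$. In the residual stream, $\|z^\kappa\|$ is bounded below by the contribution of the embedding. A nonlinearity is the map $z\mapsto(\phi(U),\phi'(U)\dot U)$, where $U,\dot U$ are independent isonormal images of $z^\kappa,z^\Theta$.

Both maps have bounded first and second derivatives on the segment from $z^0(x_a)$ to $z_a$. By Taylor's theorem, each is an affine function of $z_a$ depending on $x_a$, up to $O(\tau^2)$. So both preserve regularity.

*Attention.* The query, key and value features are bounded linear images of the input feature. The logits (1) are realised by

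$$G_{ai}=W\big(b^1(z_a,z_i)\otimes o(i-a)\big),\qquad\dot G_{ai}=W\big(b^2(z_a,z_i)\otimes o(i-a)\big).$$

Here $b^1=q_a\otimes k_i$ and $b^2=(\dot q_a\otimes k_i)\oplus(q_a\otimes\dot k_i)$ are bounded bilinear maps, placed in orthogonal subspaces. The values $V_i,\dot V_i$ are linear in $z_i$ and independent of $W$.

For $P\in\{1,V,\dot V,\dot G,\dot GV\}$, let $M_a[P]=T^{-1}\sum_ie^{G_{ai}}P_{ai}$. For softmax, (2) reads

$$F_a=\frac{M_a[V]}{M_a[1]},\qquad\dot F_a=\frac{M_a[\dot V]+M_a[\dot GV]}{M_a[1]}-\frac{M_a[\dot G]M_a[V]}{M_a[1]^2}.$$

It suffices to show that each $M_a[P]$, and $1/M_a[1]$, is regular.

Write the summand of $M_a[P]$ as $\psi_{i-a}(z_a,z_i)$. Put $\epsilon_a=z_a-z^0(x_a)$ and $\psi_{uvs}=\psi_s(z^0(u),z^0(v))$, and let $J_{uvs}$ be the derivative of $\psi_s$ at that point.

Along the segment from that point to $(z_a,z_i)$, the arguments $G,\dot G,V,\dot V$ are Gaussian with bounded variance. Their first and second derivatives are $O(\tau)$ and $O(\tau^2)$. Therefore

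$$M_a[P]=\frac1T\sum_i\psi_{x_a,x_i,i-a}+\frac1T\sum_iJ_{x_a,x_i,i-a}[\epsilon_a,\epsilon_i]+O(\tau^2). \tag{11}$$

Since $o(s)$ is a unit vector, $\bar\psi_{uv}=\mathbb E_W\psi_{uvs}$ and $\bar J_{uv}=\mathbb E_WJ_{uvs}$ do not depend on $s$. The first average in (11) equals

$$\sum_v\pi_v\bar\psi_{x_av}+\frac1T\sum_i\big(\psi_{x_a,x_i,i-a}-\bar\psi_{x_ax_i}\big),$$

which is regular by Lemma 13.

For the second average, fix $x$ and $a$. Different $i$ have different offsets, so Lemma 13 applies to the summands divided by $\tau$. Replacing $J$ by $\bar J$ thus costs $O(\tau T^{-1/2})=O(\tau^2)$. What remains is

$$\sum_v\bar J_{x_av}[\pi_v\epsilon_a,\bar\epsilon_v],\qquad\bar\epsilon_v=\frac1T\sum_{i:x_i=v}\epsilon_i .$$

The family $\pi_v\epsilon_a=\epsilon_a/N+O(\tau^2)$ is regular. By (9),

$$\bar\epsilon_v=\frac1N\sum_{v'}\big(\pi_{v'}-\tfrac1N\big)z^1(v,v')+\frac1{T^2}\sum_{v',\,|s|<T}\#_{vv'}(s)\,z^2(v,v',s)+O(\tau^2).$$

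By (8) and the Bessel property, replacing the counts by their means costs $O(T^{-2}\cdot T^{1/2}\cdot T\tau)=O(\tau^2)$. The resulting term is $O(T^{-1/2})$ and independent of $x$. So $\bar\epsilon_v$ is regular, and hence so is $M_a[P]$.

Finally let $M=M_a[1]$, and for $P=1$ put $\bar M=N^{-1}\sum_v\bar\psi_{x_av}$. This number depends only on $x_a$, is at least one, and satisfies $M-\bar M=O(\tau)$. Jensen's inequality gives $1/M\le T^{-1}\sum_ie^{-G_{ai}}=O(1)$. The identity

$$\frac1M=\frac1{\bar M}-\frac{M-\bar M}{\bar M^2}+\frac{(M-\bar M)^2}{\bar M^2M}$$

then shows that $1/M$ is regular. We take $(F_a,\dot F_a)\in L^2\oplus L^2$ as the next feature. ∎

#### A.3.2. Stability

*Proof of Lemma 11.* Let $\mathcal W$ be the space of functions

$$\omega_a(x)=t(x_a,a)+\frac1T\sum_it'(x_a,x_i),\qquad\sum_vt'(u,v)=0,$$

with $|\omega|^2=\|t\|_2^2+\|t'\|_2^2$. We first show that every RKHS function is close to $\mathcal W$, and then that the sample controls $\mathcal W$.

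*Step 1.* Write $g_a(x)=\langle U,z_a(x)\rangle$ with $\|U\|=\|g\|_{\mathcal K}$. By duality, $b_{uv}(s)=\langle U,z^2(u,v,s)\rangle$ satisfies $\|b_{uv}\|_2\le C\|U\|$.

The first two terms of (9) give an element of $\mathcal W$. In the third, split $\mathbf 1\{x_i=v\}$ into $1/N$ and its centred part. The constant part gives a function of $(x_a,a)$, which is also in $\mathcal W$. For each $u,v$, the centred part gives the convolution

$$a\mapsto T^{-1}\sum_i\big(\mathbf 1\{x_i=v\}-\tfrac1N\big)b_{uv}(i-a).$$

Its Euclidean norm is at most $C\tau\|U\|$, by (8) and Parseval's identity. The remainder in (9) contributes at most $C\sqrt T\tau^2\|U\|$. Hence there is $\omega\in\mathcal W$ such that

$$\|g(x)-\omega(x)\|^2\le C\,\frac{\log^2T}{T}\,\|g\|_{\mathcal K}^2\quad\text{for all typical }x. \tag{12}$$

*Step 2.* We have $\|\omega(x)\|^2\le C\log T\,|\omega|^2$ for typical $x$, and $\|\omega(x)\|^2\le CT|\omega|^2$ for all $x$. Conditioning on $X_a$ gives

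$$\mathbb E\|\omega(X)\|^2=\frac1N\sum_{u,a}\Big(t(u,a)+\frac{t'(u,u)}T\Big)^2+\frac{1-1/T}{N^2}\|t'\|_2^2\ \ge\ c|\omega|^2 .$$

Restricting to typical $X$ changes this expectation by $O(T^{-9})|\omega|^2$.

Apply Lemma 16 to the quadratic forms $\|\omega(x^l)\|^2\mathbf 1\{x^l\text{ typical}\}$, which have dimension at most $NT+N^2$, and take a union bound over the omitted index. Outside an event of probability at most $CnTe^{-c'n/\log T}+(n+1)T^{-10}=o(1)$, all sequences are typical and $\sum_{l'\ne l}\|\omega(x^{l'})\|^2\ge c'n|\omega|^2$ for all $l$ and $\omega$. Then

$$\|\omega(x^l)\|^2\le\frac{C\log T}n\sum_{l'\ne l}\|\omega(x^{l'})\|^2 .$$

Using (12) on both sides yields

$$\|g(x^l)\|^2\le\frac{C\log T}{n}\sum_{l'\ne l}\|g(x^{l'})\|^2+C\,\frac{\log^3T}T\|g\|_{\mathcal K}^2 .$$

Since $n\ge\log T$ and $\lambda=\log^3T/T$, this is the required hypothesis. ∎

#### A.3.3. Approximation

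*Proof of Lemma 12.* In the positive semidefinite order, the readout gives $\Theta\succeq\kappa$. The skip connections give $\kappa\succeq c\kappa^1$, where $\kappa^1$ is the NNGP kernel of the first attention layer. It is therefore enough to construct $g^*$ in the RKHS of $\kappa^1$.

In that layer, $G_{ai}=\gamma(x_a,x_i,i-a)$. The $\gamma(u,v,\cdot)$ are independent stationary Gaussian sequences with covariance $\beta^2r$, where $\beta=\sigma_Q\sigma_K$. Let $A_{ai}$ be the softmax weights and $P_{av}=\sum_{i:x_i=v}A_{ai}$. Then $\kappa^1_{ab}$ is a positive multiple of $\sum_v\mathbb E\,P_{av}(x)P_{bv}(x')$.

Put $Y=e^{\gamma-\beta^2/2}$. For finitely supported coefficients $\nu$, independent of $T$, define

$$g^*_a(x)=T\sum_{u,v,s}\nu(u,v,s)\,\mathbb E\big[(Y(u,v,s)-1)P_{av}(x)\big].$$

This function has RKHS norm at most $C_\nu T$. The terms with $u\ne x_a$ vanish by independence.

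*Evaluating $g^*$.* Let $q=e^{\beta^2r}-1$. Tilting the Gaussian law by $Y(x_a,v,s)$ adds $\beta^2r(\cdot-s)$ to $\gamma(x_a,v,\cdot)$. This changes $P_{av}$ into $(P_{av}+\Delta)/(1+\Delta)$, where

$$\Delta=\sum_{i:x_i=v}A_{ai}\,q(i-a-s),\qquad1+\Delta\ge e^{-\beta^2}.$$

The expectation in $g^*$ therefore equals $\mathbb E[\Delta(1-P_{av})/(1+\Delta)]$.

Write $A_{ai}=Y(x_a,x_i,i-a)/(TZ_a)$. Jensen's inequality gives $1/Z_a=O(1)$, and Lemma 13 gives $Z_a=1+O(T^{-1/2})$ and $P_{av}=\pi_v+O(T^{-1/2})$. Hence $A_{ai}=O(1/T)$ and $T\,\mathbb EA_{ai}=1+O(T^{-1/2})$.

Integration by parts in (5) gives $|q(s)|\le C|r(s)|\le C'/(1+|s|)$, so $\Delta=O(\log T/T)$. Consequently

$$T\,\mathbb E\frac{\Delta(1-P_{av})}{1+\Delta}=(1-\pi_v)\sum_{i:x_i=v}q(i-a-s)+O\big(T^{-1/2}\log T\big).$$

For typical $x$, replacing $\pi_v$ by $1/N$ costs $O(\tau\log T)$. Thus, uniformly over $a$ and typical $x$,

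$$g^*_a(x)=\sum_i\tilde h(x_a,x_i,i-a)+o(1),\qquad\tilde h(u,v,\cdot)=\big(1-\tfrac1N\big)\,\nu(u,v,\cdot)*q .$$

*Choosing $\nu$.* The sequence $q$ has spectral density $\sum_{k\ge1}\beta^{2k}\mu^{*k}/k!$, with convolution on the circle. This density is bounded. It is positive almost everywhere, because $\mu^{*k}>0$ on $(k/B,k)$ modulo $2\pi$, which covers the circle for large $k$. By Parseval's identity, only zero is orthogonal to all translates of $q$, so their span is dense in $\ell^2(\mathbb Z)$.

Extend $h$ by zero and choose $\nu$ with $\|\tilde h-h\|_2^2\le\varepsilon$. Centring $\nu$ in $v$ does not increase this error, so we may assume $\sum_v\tilde h(u,v,s)=0$.

Given $X_a$, the variables $(\tilde h-h)(X_a,X_i,i-a)$ with $i\ne a$ are independent and centred, and the term $i=a$ is constant. Their sum therefore has second moment at most $\varepsilon$. The cyclic convention in (4) affects only $2w$ positions, each of which contributes $O(1)$. ∎

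### A.4. A single head

*Proof of Proposition 8.* **(I)** Let $\Pi$ be the prior of $\theta=(W,V)$, and put $\ell_\theta(x)=\|f(x)-y(x)\|^2$. Let $W^*$ be the rotation with $W^*e_i=e_{i+1}$. The set

$$\|W-W^*\|_{\rm op}\le T^{-2},\qquad\|V-\chi\|_\infty\le T^{-1}$$

has prior mass at least $T^{-C}$. Since $1-\cos(2\pi/T)\ge8/T^2$, on this set the logit of $i=a-1$ exceeds all the others by at least $6T$. Hence $\ell_\theta\le C/T$ on it.

We use the argument of Zhang (2006). The function

$$\varphi(\theta)=-\sum_l\ell_\theta(x^l)-n\log\mathbb E_Xe^{-\ell_\theta(X)}$$

satisfies $\mathbb E\int e^\varphi d\Pi=1$. For the posterior $\hat\Pi$, the Donsker–Varadhan and Jensen inequalities give $\mathbb E[\int\varphi\,d\hat\Pi-\mathrm{KL}(\hat\Pi\|\Pi)]\le0$. Also,

$$\int\sum_l\ell_\theta(x^l)\,d\hat\Pi+\mathrm{KL}(\hat\Pi\|\Pi)=-\log\int e^{-\sum_l\ell_\theta(x^l)}d\Pi\le C\log T+\frac{Cn}T .$$

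Combining these with $-\log z\ge1-z$ gives $\mathbb E[1-e^{-\ell_\theta(X)}]\le C\log T/n+C/T$ for $\theta\sim\hat\Pi$. The right side tends to zero.

**(II)** By Lemma 9, the covariance of (6) is a broadcast kernel for the single embedding $e_a$. It has resolution $2/T^2$ and $\kappa(x)\le1$. The posterior mean is ridge regression with $\lambda=1/2$, so its expected gain is $o(T)$ by Theorem 4. A posterior draw adds symmetric noise to the mean. With probability at least $1/2$, this noise does not reduce the error. ∎

### A.5. Auxiliary results

**Lemma 14 (leave one out).** *Given $n+1$ labelled sequences, let $\hat f^l$ be ridge regression on all but the $l$th. Suppose that, for all $l$ and all $g$ in the RKHS,*

$$\|g(x^l)\|^2\le\Gamma\,Q_l(g),\qquad Q_l(g):=\sum_{l'\ne l}\|g(x^{l'})\|^2+\lambda\|g\|_{\mathcal K}^2 .$$

*Then, for every $g^*$ in the RKHS,*

$$\sum_l\|\hat f^l(x^l)-y^l\|^2\le(1+\Gamma)^2\Big(\sum_l\|g^*(x^l)-y^l\|^2+\lambda\|g^*\|_{\mathcal K}^2\Big).$$

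*Proof.* Let $\bar f$ be ridge regression on all $n+1$ sequences. Put $\xi=\bar f(x^l)-y^l$ and $g=\bar f-\hat f^l$. Subtracting the two first-order conditions and testing against $g$ gives $Q_l(g)=-\langle\xi,g(x^l)\rangle$.

Therefore $\|g(x^l)\|\le\Gamma\|\xi\|$, and so $\|\hat f^l(x^l)-y^l\|\le(1+\Gamma)\|\xi\|$. Square, sum over $l$, and use that $\bar f$ minimises the full objective. ∎

**Lemma 15 (Pisier, 1986).** *If $Z$ is a standard Gaussian vector, $F$ is continuously differentiable with $F(Z)$ integrable, and $m\ge2$, then*

$$\|F(Z)-\mathbb EF(Z)\|_{L^m}\le C_m\big\|\,\|\nabla F(Z)\|\,\big\|_{L^m},$$

*with $C_m$ independent of the dimension.*

**Lemma 16 (Tropp, 2012, Theorem 1.1).** *Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $b$. If $\mathbb ES\succeq\eta I$, then $\mathbb P(\lambda_{\min}(S)\le\eta/2)\le d\,e^{-\eta/(8b)}$.*
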